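# SHARP DEPENDENCE ON THE PENALTY PARAMETER IN THE ITERATIVE PENALTY METHOD FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

UDC 517.97+519.6

Kovtunenko's error estimate for the iterative penalty method [1] contains a constant of order $\varepsilon^{-1}$, where $\varepsilon$ is the penalty parameter. We ask how much of this growth is real. Over all problems with a given embedding constant and a given monotonicity constant $M$, the best constant is $(4\pi M)^{-1}\ln\varepsilon^{-1}+O(1)$. For an individual problem there is no growth at all, provided that the projection of the initial guess lies in the energy space. For an arbitrary guess, the error at a step $n\le\varepsilon^{-1}$ is $O((n\varepsilon)^{-3/4})$, and the exponent $3/4$ is sharp. As a consequence, the associated autonomous parabolic inequality has a regularizing effect for every radially continuous strongly monotone operator defined on the whole energy space.

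All spaces are real. Let $V$ be a reflexive Banach space with norm $\|\cdot\|$, densely embedded in a Hilbert space $W$ with scalar product $(\cdot,\cdot)$ and norm $|\cdot|\le c\|\cdot\|$, so that $V\subseteq W\subseteq V^*$. Let $A:V\to V^*$ be radially continuous and satisfy, with $M>0$,

$$\langle Av-Aw,v-w\rangle\ge M\|v-w\|^2\quad\forall v,w\in V. \tag{1}$$

Fix $f\in V^*$ and put $Fv=Av-f$. Let $K_0\subseteq W$ be closed and convex, with $K=K_0\cap V\neq\varnothing$. Denote by $P$ the projection of $W$ onto $K_0$, and put $\beta=I-P$. In [1] it is assumed that $K_0\subseteq V$; we do not need this. The variational inequality, the penalized equation, and the iterations are

$$u\in K,\quad\langle Fu,v-u\rangle\ge0\quad\forall v\in K, \tag{2}$$

$$Fu_\varepsilon+\varepsilon^{-1}\beta(u_\varepsilon)=0, \tag{3}$$

$$u^n+\varepsilon Fu^n=Pu^{n-1},\quad n\ge1,\quad u^0\in W. \tag{4}$$

Each is uniquely solvable [2]. We write (4) as $u^n=Tu^{n-1}$, where $T:W\to V$ and $Tu_\varepsilon=u_\varepsilon$. Put

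$$L=\frac{c^2}{\varepsilon M},\qquad q=\frac L{L+1},\qquad\delta^n=u^n-u^{n-1},\qquad d_n=|\delta^n|.$$

For $u^0\in V$, let $r=f-Au^0-\varepsilon^{-1}\beta(u^0)$. The estimate of [1, Theorem 1] is

$$\|u^n-u_\varepsilon\|\le\Gamma\rho^{(n-1)/2}\|r\|_*,\qquad\rho=L/(L+2), \tag{5}$$

with $\Gamma=c(\varepsilon M^2)^{-1}$. The map $T$ is a composition of two resolvents. Such compositions are studied for fixed $\varepsilon$ in [3], and for subdifferentials with $n\varepsilon$ fixed in [4]. Those results concern the norm of $W$, in which $T$ is nonexpansive. In the norm of $V$ it need not be.

Put $\varphi(v)=\frac12|\beta(v)|^2$. This function is convex on $W$ and has gradient $\beta$. We begin with three inequalities of a standard kind.

**Lemma 1.** *Let $x,y\in W$, $v\in V$, $w=x-y$, and $w'=Tx-Ty$. Then*

$$|w'|^2+\varepsilon M\|w'\|^2\le|w||w'|,\qquad|w'|\le q|w|, \tag{6}$$

$$|w'|^2+2\varepsilon M\|w'\|^2+\tfrac12|w'-w|^2\le|w|^2, \tag{7}$$

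$$\varphi(Tx)-\varphi(v)+\varepsilon\langle FTx,Tx-v\rangle\le\tfrac12|x-v|^2-\tfrac12|Tx-v|^2. \tag{8}$$

PROOF. Put $g=Px-Py$. By (1), $|w'|^2+\varepsilon M\|w'\|^2\le(g,w')$. Since $P$ is a projection, $|g|^2+|w-g|^2\le|w|^2$. This gives (6). It also gives (7), because $2(g,w')=|g|^2+|w'|^2-|w'-g|^2$ and $\frac12|w'-w|^2\le|w'-g|^2+|w-g|^2$. Next,

$$\varphi(Tx)\le\tfrac12|Tx-Px|^2=\varphi(x)+(\beta(x),Tx-x)+\tfrac12|Tx-x|^2,$$

and $\varphi(x)\le\varphi(v)+(\beta(x),x-v)$. Adding these and inserting $\beta(x)=x-Tx-\varepsilon FTx$ gives (8). ∎

In particular, $d_{n+1}\le qd_n$. The next lemma concerns numerical sequences.

**Lemma 2.** *Let $H\ge1$ be an integer and let $x_j$, $|j|<H$, be real numbers. Put $\Sigma_k(h)=\sum_{-h\le j<H-k}(x_{j+k}-x_j)^2$. Suppose that, for all integers $k\ge1$ and $0\le h<H$,*

$$\sum_j x_j^2\le bH,\qquad\Sigma_k(H-1)\le bk^2H^{-1/2},\qquad\Sigma_k(h)\le\frac k4e^{2(h+1)/H}. \tag{9}$$

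*Then $|x_0|\le(4\pi)^{-1}\ln H+C$, where $C$ depends only on $b$.*

PROOF. Extend $x_j$ by zero. Put $\theta_j=(1-|j|/H)_+$, $y_j=\theta_jx_j$, and

$$\lambda_k=\frac4{\pi(4k^2-1)},\qquad g_k(j)=-\frac1\pi\sum_{l=j}^{j+k-1}\frac1{l+1/2}.$$

The Fourier series of a square wave and of $|\sin(\omega/2)|$ give

$$\sum_jg_k(j)e^{-ij\omega}=\frac{e^{ik\omega}-1}{|e^{i\omega}-1|},\qquad\sum_{k\ge1}\lambda_k|e^{ik\omega}-1|^2=|e^{i\omega}-1|.$$

By Parseval's identity, $\sum_jg_k(j)^2=k$ and

$$x_0=y_0=\sum_{k\ge1}\lambda_k\sigma_k,\qquad\sigma_k=\sum_jg_k(j)(y_{j+k}-y_j). \tag{10}$$

We have

$$|y_{j+k}-y_j|\le\min\{\theta_j,\theta_{j+k}\}|x_{j+k}-x_j|+kH^{-1}(|x_j|+|x_{j+k}|).$$

So the $\ell^2$ norm of these differences over $j\ge-h$ is at most $\Sigma_k(\min\{h,H-1\})^{1/2}+2k(b/H)^{1/2}$. Hence $|\sigma_k|\le Ck^{3/2}H^{-1/4}$. The first condition in (9) also gives $|\sigma_k|\le2(bkH)^{1/2}$. Thus the terms of (10) with $k\le\sqrt H$ or $k>H$ contribute at most $C$.

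For $\sqrt H<k\le H$, take $h=\lceil2\sqrt{kH}\rceil\ge2k$. If $j<-h$, then $|g_k(j)|\le k/|j|$, and so $\sum_{j<-h}g_k(j)^2\le k^2/h$. Splitting $\sigma_k$ at $j=-h$ and using the third condition in (9) for both parts, we get

$$|\sigma_k|\le\frac k2e^{4\sqrt{k/H}}+Ck\sqrt{k/H}+Ck^{3/2}h^{-1/2}\le\frac k2+Ck(k/H)^{1/4}.$$

Finally, $\sum_{\sqrt H<k\le H}\lambda_kk/2=(4\pi)^{-1}\ln H+O(1)$ and $\sum_{k\le H}k^{-1}(k/H)^{1/4}\le4$. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that, for $L\ge1$, $u^0\in V$, and $n\ge1$,*

$$\|u^n-u_\varepsilon\|\le\frac1M\Big(\frac1{4\pi}\ln\min\{n,L\}+C_0\Big)q^n\|r\|_*. \tag{11}$$

*Conversely, for any $c,M,\varepsilon>0$ and any integer $1\le n\le L$, there is a finite-dimensional problem with $K=V$, a linear operator $A$, and $r\ne0$ for which*

$$\|u^n-u_\varepsilon\|\ge\frac1M\Big(\frac1{4\pi}\ln n-C_0\Big)q^n\|r\|_*. \tag{12}$$

PROOF. Divide $A$ and $f$ by $M$, and the scalar product of $W$ by $\varepsilon M$. The iterates are unchanged, and we may assume that $\varepsilon=M=1$ and $c^2=L$. The case $r=0$ is trivial, so after a dilation we may also assume that $\|r\|_*=1$. Strong monotonicity of $A+\beta$ then gives $\|u^0-u_\varepsilon\|\le1$.

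The elements $w^j=u^j-u^0$ satisfy $w^j+Au^j-Au^0=r+Pu^{j-1}-Pu^0$. Testing with $w^j$ gives

$$|w^j|^2-|w^{j-1}|^2\le2\|w^j\|-2\|w^j\|^2\le\min\{\tfrac12,\,1-\|w^j\|^2\}.$$

Summing and using (6), we find

$$|u^{j+k}-u^j|^2\le\frac k2q^{2j}\quad(j\ge0),\qquad\sum_{j=1}^k\|w^j\|^2\le k. \tag{13}$$

By (7) and (13), $\sum_{j\ge1}|\delta^{j+i}-\delta^j|^2\le i$ for every $i\ge1$. In the identity

$$k\delta^j=u^{j+k}-u^j-\sum_{i=1}^k(\delta^{j+i}-\delta^j),$$

take the $\ell^2(W)$ norm over $1\le j\le H$. Since $d_j$ is nonincreasing, $k\sqrt H\,d_H\le\sqrt{Hk}+k^{3/2}$. The choice $k=\lceil\sqrt H\rceil$ gives

$$d_H\le3H^{-1/4}\quad\text{for all }H\ge1. \tag{14}$$

Now let $H=\lceil\frac12\min\{n,L\}\rceil$ and $x_j=q^{-n}\|u^{n+j}-u_\varepsilon\|$ for $|j|<H$. Note that $2H\le n+1$ and $q^{-1}\le e^{1/L}\le e^{1/H}$. By (7),

$$\Sigma_k(h)\le\tfrac12q^{-2n}|u^{n-h-1+k}-u^{n-h-1}|^2.$$

With (13), this gives the third condition in (9). The second follows from

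$$|u^{n-H+k}-u^{n-H}|\le kq^{n-2H+1}d_H\le3e^2kq^nH^{-1/4}.$$

If $n\le L$, the first condition follows from (13) with $k=3H$, because $q^{-n}\le e$. If $n>L$, it follows from (6) and (7), which give $\sum x_j^2\le\frac12q^{-2H}|u^0-u_\varepsilon|^2\le e^2H$. Thus Lemma 2 applies with an absolute constant $b$, and (11) follows.

To prove (12), take the space of vectors $v=(\xi,\xi_1,\eta_1,\dots,\xi_N,\eta_N)$ with the Euclidean norm $\|\cdot\|$. Put $|v|^2=\mu\xi^2+L\sum(\xi_j^2+\eta_j^2)$, where $0<\mu\le1$. Let $Av$ have the components

$$\xi+\sqrt L\sum_ja_j\xi_j,\qquad\xi_j-\sqrt La_j\xi+L\omega_j\eta_j,\qquad\eta_j-L\omega_j\xi_j$$

with respect to the Euclidean duality. The matrix $A-I$ is skew-symmetric, so $M=1$. Take $u^0=0$ and $f=(1,0,\dots,0)$. Denote by $\xi^{(k)}$ the first component of $u^k$. Passing to generating functions in (4) and eliminating $\xi_j,\eta_j$, we obtain, for $|\zeta|<1$ and $s=1-\zeta$,

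$$\sum_{k\ge1}\xi^{(k)}\zeta^{k-1}=\frac1{s\,(1+\mu s+Z_N(s+1/L))},\qquad Z_N(s)=\sum_{j=1}^N\frac{a_j^2s}{s^2+\omega_j^2}. \tag{15}$$

Consider the function

$$\Phi(s)=\frac1\pi\sum_{j=1}^{n-1}\Big(\frac1j-\frac1n\Big)\big(e^{-(n-j)s}-e^{-(n+j)s}\big).$$

The number $|\Phi(i\omega)|$ is the modulus of a Fejér mean of the function $(\pi-\omega)/\pi$, $0<\omega<2\pi$, so it is at most $1$. As $\Phi$ is a polynomial in $e^{-s}$ without constant term, $|\Phi|<1$ for $\operatorname{Re}s>0$. Therefore $Z=(1-\Phi)/(1+\Phi)$ has positive real part there, and it is real for real $s$. By the Herglotz theorem,

$$Z(s)=\int_{[0,\infty]}\frac{(1+\omega^2)s}{s^2+\omega^2}\,d\nu(\omega)$$

with a finite positive measure $\nu$, the integrand being $s$ at $\omega=\infty$. Riemann sums with finite nodes have the form $Z_N$ and converge to $Z$ locally uniformly. If also $\mu\to0$, then (15) converges to $(1+\Phi(s+1/L))/(2s)$, together with its Taylor coefficients.

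The coefficient of $\zeta^{n-1}$ in $e^{-ts}/s$ is $Q(t)=e^{-t}\sum_{i<n}t^i/i!$. This is the tail of a gamma distribution with mean and variance $n$. Chebyshev's inequality gives $Q(n-j)-Q(n+j)\ge(1-n/j^2)_+$. Hence the limit of $\xi^{(n)}$ is at least

$$\frac{e^{-n/L}}{2\pi}\sum_{\sqrt n\le j<n}\Big(\frac1j-\frac1n\Big)\Big(1-\frac n{j^2}\Big)\ge e^{-n/L}\Big(\frac1{4\pi}\ln n-C\Big).$$

We have $\|u^n-u_\varepsilon\|\ge\xi^{(n)}-1$. For $n\le L$ we also have $q^n\ge e^{-1}$ and $e^{-n/L}\ge(1-\frac1{2n})q^n$. A sufficiently close approximant therefore satisfies (12). ∎

REMARK 1. We have $q^2\le\rho$, and $q^n\rho^{-(n-1)/2}=1+O(1/L)$ at $n=\lfloor L\rfloor$. So, for $L\ge1$, the least $\Gamma$ for which (5) holds in all problems with given $c,M,\varepsilon$ is

$$\Gamma=\frac1M\Big(\frac1{4\pi}\ln\frac{c^2}{\varepsilon M}+O(1)\Big).$$

The factor $q$ is also exact: if $V=K=\mathbb R$, $|v|=c\|v\|$, $Av=Mv$, and $f=0$, then $u^n=q^nu^0$. In particular, the rate called superlinear in [1, Remark 4] is in general only linear.

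REMARK 2. The function $\Phi$ is a version of Fejér's polynomial with large partial sums [5, Chapter VIII], and the realization of $Z_N$ is the reactance synthesis of Foster [6]. Theorem 1 is a nonlinear relative of Landau's bound $\pi^{-1}\ln n+O(1)$ for partial sums of analytic functions bounded by $1$ [7]. One factor $1/2$ comes from $(1+\Phi)/2$. The other comes from (14), which removes the time scales shorter than $\sqrt n$. For estimates of order $1/2$ in time for evolution inequalities, analogous to (13), see [8].

The operators in (12) depend on $\varepsilon$. From now on the problem is fixed. For $1\le p<\infty$, we say that $A$ has *growth $p$* if

$$\|Av\|_*\le C(1+\|v\|)^p\quad\forall v\in V. \tag{16}$$

Growth $p=\infty$ means that no condition is imposed; $A$ may then be unbounded on bounded sets. Put

$$\gamma=1-\frac1{2p},\qquad\alpha=\frac\gamma2+\frac14=\frac34-\frac1{4p}.$$

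Fix $z\in K$ and let $a(v)=\langle Av-Az,v-z\rangle$. Constants $C$ may now depend on $A,f,z,c,p$, but not on $\varepsilon,n,u^0$.

**Lemma 3.** *If $A$ has growth $p\in[1,\infty]$, then $\|Fv\|_*\le C(1+a(v))^\gamma$ for all $v\in V$.*

PROOF. Let $\omega(s)=\sup_{\|h\|\le s}\|F(z+h)\|_*$. From $\langle Fv-F(z+h),v-z-h\rangle\ge0$ and (1) we get

$$s\|Fv\|_*\le a(v)+\omega(s)\big(2\sqrt{a(v)/M}+s\big).$$

For $p<\infty$, take $s=(1+a(v))^{1/(2p)}$. For $p=\infty$, where the assertion is well known, take a fixed $s>0$ with $\omega(s)<\infty$. Such an $s$ exists because a monotone operator is locally bounded at interior points of its domain [9]. ∎

**Theorem 2.** *Let $A$ have growth $p\in[1,\infty]$. For $0<\varepsilon\le1$, $n\ge1$, and $u^0\in W$, put $\tau=\min\{1,n\varepsilon\}$ and $X=1+|u^0-z|^2/\tau$. Then*

$$\|u^n-u_\varepsilon\|\le CX^\alpha q^n, \tag{17}$$

$$\varepsilon^{-1}|u^n-u^{n-1}|\le C\tau^{-1/2}X^\gamma q^n. \tag{18}$$

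*For a fixed $u^0$, the numbers $q^{-n}\|u^n-u_\varepsilon\|$ are bounded over all $n\ge1$ and $0<\varepsilon\le1$ if and only if $Pu^0\in V$.*

PROOF. Put $w^n=u^n-z$, $X_n=1+|w^0|^2/(n\varepsilon)$, and $E_n=\varepsilon^{-1}\varphi(u^n)+a(u^n)$. Apply (8) with $v=z$, and use $2\|Fz\|_*\|w^n\|\le a(u^n)+\|Fz\|_*^2/M$. This gives

$$\varepsilon E_n\le|w^{n-1}|^2-|w^n|^2+\varepsilon\|Fz\|_*^2/M, \tag{19}$$

and hence

$$|w^n|^2+\varepsilon\sum_{j=1}^nE_j\le C_1n\varepsilon X_n. \tag{20}$$

The main step is to show that

$$Y_n:=\frac{nd_n^2}{\varepsilon X_n^{2\gamma}}\le C. \tag{21}$$

For $n\le3$ this follows from (20), since $d_n\le|w^n|+|w^{n-1}|$ and $2\gamma\ge1$.

Let $n\ge4$, $l=\lceil n/2\rceil$, and $\eta=2^{-8}$. Call an index $j\in[l,n]$ *good* if $E_j\le C_1X_n/\eta$. By (20), at most $\eta n$ indices in $[l,n]$ are not good. So the good ones form a sequence $m_0<\dots<m_k$ with $k\ge n/4$. By Lemma 3, at a good index $m$ we have

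$$\varphi(u^m)\le C\varepsilon X_n,\qquad\|Fu^m\|_*\le G:=CX_n^\gamma.$$

Let $m<j$ be neighbors in this sequence. Apply (8) with $x=u^{j-1}$ and $v=u^m$. Its right-hand side is

$$-\tfrac12d_j^2-(\delta^j,u^{j-1}-u^m)\le-\tfrac12d_n^2+(j-m-1)d_l^2.$$

Therefore

$$\tfrac12d_n^2\le\varphi(u^m)-\varphi(u^j)+(j-m-1)d_l^2+\varepsilon G\sum_{i=m+1}^j\|\delta^i\|.$$

No value of $F$ or $\varphi$ at a skipped index occurs here. Summing over the $k$ pairs of neighbors gives

$$\frac n8d_n^2\le C\varepsilon X_n+\eta nd_l^2+\varepsilon G\sum_{i=l+1}^n\|\delta^i\|.$$

By (7), $\sum_{i>l}\|\delta^i\|^2\le d_l^2/(2\varepsilon M)$. So the last term is at most

$$G\Big(\frac{n\varepsilon}{4M}\Big)^{1/2}d_l\le\eta nd_l^2+\frac{\varepsilon G^2}{16\eta M}.$$

Thus $nd_n^2\le\frac1{16}nd_l^2+C\varepsilon X_n^{2\gamma}$. Since $n\le2l$ and $X_l^{2\gamma}\le4X_n^{2\gamma}$, we get $Y_n\le\frac12Y_l+C$. Induction proves (21).

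By (19)–(21),

$$\varepsilon M\|w^n\|^2\le d_n(|w^{n-1}|+|w^n|)+C\varepsilon\le C\varepsilon X_n^{2\alpha}.$$

Testing (3) with $u_\varepsilon-z$ gives $\|u_\varepsilon-z\|\le\|Fz\|_*/M$. If $n\varepsilon\le1$, then $X_n=X$ and $q^{-n}\le e^{M/c^2}$, so (17) and (18) follow.

If $n\varepsilon>1$, take $m=\lceil1/\varepsilon\rceil\le n$, so that $1\le m\varepsilon\le2$. Then $d_n\le q^{n-m}d_m\le C\varepsilon X^\gamma q^n$, which is (18). By (6),

$$\varepsilon M\|u^n-u_\varepsilon\|^2\le|u^n-u_\varepsilon|\,d_n\le q^n|u^0-u_\varepsilon|\,d_n\le C\varepsilon X^{2\alpha}q^{2n},$$

which is (17).

It remains to prove the last assertion. Replacing $u^0$ by $Pu^0$ does not change $u^n$ for $n\ge1$. If $Pu^0\in V$, we may therefore take $z=Pu^0$ and $X=1$. Conversely, testing (4) for $n=1$ with $u^1-v$, where $v\in V$, gives

$$|u^1-v|^2\le|Pu^0-v|^2+\varepsilon\|Fv\|_*^2/(2M).$$

By density, $u^1\to Pu^0$ in $W$ as $\varepsilon\to0$. If $u^1$ stays bounded in $V$, reflexivity yields $Pu^0\in V$. ∎

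REMARK 3. Under the hypothesis $K_0\subseteq V$ of [1], every initial guess satisfies $Pu^0\in V$. So in each problem covered by [1, Theorem 1], $\|u^n-u_\varepsilon\|\le C(u^0)q^n$ uniformly in $\varepsilon\le1$.

We turn to the joint limit in $n$ and $\varepsilon$. Define a multivalued operator $\mathcal A$ in $W$ by declaring that $h\in\mathcal Av$ if $v\in K$, $h\in W$, and $\langle Fv-h,w-v\rangle\ge0$ for all $w\in K$. It is monotone, and $I+\lambda\mathcal A$ is onto for $\lambda>0$ by [2]. Hence it is maximal monotone. For $x\in K$, testing with $w=x$ gives $|(I+\lambda\mathcal A)^{-1}x-x|^2\le\lambda\|Fx\|_*^2/(4M)$. So $D(\mathcal A)$ and $K$ have the same closure $\overline K$ in $W$.

Let $S(t)$ be the contraction semigroup on $\overline K$ generated by $-\mathcal A$. Its trajectories are the generalized solutions of the parabolic inequality

$$y(t)\in K,\quad\langle y'(t)+Ay(t)-f,v-y(t)\rangle\ge0\quad\forall v\in K. \tag{22}$$

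We use two results from [10, Theorems 3.1 and 4.3].

(i) If $y(t)\in D(\mathcal A)$, then the right derivative $y'(t)$ exists, and $-y'(t)$ is the element of least norm in $\mathcal Ay(t)$.

(ii) Let $T_\varepsilon$ be nonexpansive maps of $W$ and put $\mathcal A_\varepsilon=(I-T_\varepsilon)/\varepsilon$. If $(I+\lambda\mathcal A_\varepsilon)^{-1}\to(I+\lambda\mathcal A)^{-1}$ pointwise as $\varepsilon\to0$ for every $\lambda>0$, then $T_{t/n}^nx\to S(t)x$ in $W$ for $x\in\overline K$, uniformly for bounded $t$.

**Theorem 3.** *Let $A$ have growth $p\in[1,\infty]$, let $u^0\in W$, and let $\varepsilon\to0$. If $n\varepsilon\to\infty$, then $u^n\to u$ strongly in $V$. If $Pu^0\in\overline K$ and $n\varepsilon\to t\in(0,\infty)$, then $u^n\to S(t)Pu^0$ strongly in $V$.*

*Moreover, for every $x\in\overline K$, the trajectory $y(t)=S(t)x$ lies in $D(\mathcal A)$ for all $t>0$, and for $0<t\le1$*

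$$\|y(t)-u\|\le C\Big(1+\frac{|x-z|^2}t\Big)^\alpha,\qquad|y'(t)|\le\frac C{\sqrt t}\Big(1+\frac{|x-z|^2}t\Big)^\gamma. \tag{23}$$

PROOF. Let $h\in\mathcal Av$. Let $x_\varepsilon$ be the fixed point of the strict contraction $x\mapsto Tx+\varepsilon h$, and put $v_\varepsilon=Tx_\varepsilon$. By (8),

$$\varepsilon^{-1}\varphi(v_\varepsilon)+M\|v_\varepsilon-v\|^2\le\langle h-Fv,v_\varepsilon-v\rangle+\tfrac\varepsilon2|h|^2.$$

So $v_\varepsilon$ is bounded in $V$ and $\varphi(v_\varepsilon)\to0$. All weak limit points of $v_\varepsilon$ thus lie in $K$, and the upper limit of the right-hand side is at most zero. Consequently,

$$v_\varepsilon\to v\ \text{ in }V,\qquad x_\varepsilon\to v\ \text{ in }W,\qquad\mathcal A_\varepsilon x_\varepsilon=h, \tag{24}$$

where $\mathcal A_\varepsilon=(I-T)/\varepsilon$. For $v=u$ and $h=0$ this is the familiar convergence $u_\varepsilon\to u$. Together with (17), it proves the first assertion.

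Every element of $W$ has the form $v+\lambda h$ with $h\in\mathcal Av$, and the resolvents of $\mathcal A_\varepsilon$ are nonexpansive. So (24) implies the hypothesis of (ii). Take $u^0=x\in\overline K$ and $n\varepsilon\to t$. Then $u^n$ and $u^{n-1}$ tend to $y(t)$ in $W$.

By (18), $h_\varepsilon=\mathcal A_\varepsilon u^{n-1}=-\delta^n/\varepsilon$ is bounded in $W$. Let $\bar h$ be a weak limit point. Monotonicity of $\mathcal A_\varepsilon$ and (24) give $(\bar h-h,y(t)-v)\ge0$ whenever $h\in\mathcal Av$. By maximality, $\bar h\in\mathcal Ay(t)$. Now use (24) with $v=y(t)$ and $h=\bar h$. By (6),

$$M\|u^n-v_\varepsilon\|^2\le|u^n-v_\varepsilon|\,|h_\varepsilon-\bar h|\to0.$$

Hence $u^n\to y(t)$ in $V$. The estimates (23) follow from (17), (18), and (i). ∎

REMARK 4. A regularizing effect of order $|y'(t)|=O(t^{-1})$ is classical for subdifferentials and for operators whose domain has interior points in $W$ [10, Theorems 3.2 and 3.3]. It is also known for homogeneous operators of degree other than one and for certain perturbations of them [11]. The difference-quotient estimates for parabolic systems in [12, Proposition 4.1] use a potential and growth conditions. Theorem 3 with $p=\infty$ requires none of these hypotheses and gives $O(t^{-3/2})$. The next theorem shows that this weaker order is the true one.

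**Theorem 4.** *Let $p\in[1,\infty]$, $R_k>0$, and $0<t_k\le1$, with $t_k\to0$ and $R_k^2/t_k\to\infty$. There exist Hilbert spaces $V\subset W$ with compact dense embedding, a locally Lipschitz operator $A$ of growth $p$ with $M=1$ and $A0=0$, and pairwise orthogonal elements $x_k\in V$ with $|x_k|=R_k$ such that, for $K_0=W$, $f=0$, and all large $k$,*

$$\|S(t_k)x_k\|\ge c_0(R_k^2/t_k)^\alpha, \tag{25}$$

*where $c_0>0$ is absolute. If $\sum R_k^2<\infty$, then $x_k$ in (25) may be replaced by the single element $\sum_jx_j\in W$.*

PROOF. We construct one finite-dimensional block for each $k$. Put

$$\nu=(\pi R_k^2/t_k)^{1/2},\qquad b=\frac\nu{7e^{2\pi}},\qquad\lambda=b^{1/p},\qquad m=\lfloor b^{1-1/p}\rfloor.$$

Disregarding finitely many $k$, we may assume that $b\ge1$. Regard $\mathbb C^{2m-1}$, with coordinates indexed by $|j|<m$, as a real Euclidean space with scalar product $(\cdot,\cdot)_0$. Let $(Jv)_j=ijv_j$. This operator is skew-symmetric and has norm less than $m$. The vector $g$ with $g_j=\sqrt{m-|j|}/m$ has unit length, and $(e^{\theta J}g,g)_0$ is the Fejér kernel divided by $m$. Hence

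$$\int_0^\pi|(e^{\theta J}g,g)_0|\,d\theta=\pi/m. \tag{26}$$

Define the two norms by

$$\|v\|^2=(\Lambda v,v)_0,\qquad\Lambda v=v+\frac m{4\pi}(v,g)_0\,g,\qquad|v|^2=\frac{t_k}\pi|v|_0^2.$$

With $\chi=\chi(\|v\|)=\min\{1,(\|v\|/\lambda-1)_+\}$, put

$$\langle Av,w\rangle=(\Lambda v,w)_0+\langle Nv,w\rangle,\qquad\langle Nv,w\rangle=\frac{3m\lambda\chi}{\|v\|}(\Lambda v,w)_0+\chi^2(Jv,w)_0.$$

The operator $N$ is Lipschitz and vanishes for $\|v\|\le\lambda$. Elsewhere $\|Nv\|_*\le4m\|v\|$. For $p<\infty$ we have $m\le\lambda^{p-1}$, and so $\|Nv\|_*\le4\|v\|^p$ for all $v$.

To check that $N$ is monotone, write $h=\xi v/\|v\|+h'$, with $h'$ orthogonal to $v$ in $V$. For $\|v\|>\lambda$, $\|v\|\ne2\lambda$, we have

$$\langle N'(v)h,h\rangle=3m\lambda\big(\chi'\xi^2+\chi\|h'\|^2/\|v\|\big)+2\chi\chi'\xi(Jv,h')_0.$$

This is nonnegative when $\|v\|>2\lambda$. When $\lambda<\|v\|<2\lambda$, it is at least

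$$m\big(3\xi^2-4\chi|\xi|\|h'\|+\tfrac32\chi\|h'\|^2\big),$$

which is nonnegative because $16\chi^2\le18\chi$. Integration along segments proves monotonicity.

Let $V$ and $W$ be the orthogonal sums of the blocks in the respective norms, and let $A$ act blockwise. The embedding is dense, and it is compact since $t_k\to0$. As $\lambda\ge1$ in every block, only finitely many components of $N$ are nonzero on any ball of radius $1/2$ in $V$. Thus $A$ is everywhere defined and locally Lipschitz. It satisfies (1) with $M=1$ and has growth $p$. The resolvents of $\mathcal A$, and hence $S(t)$, act blockwise.

In the $k$th block, take $x_k=\nu e^{\pi J}g$ and $y(\theta)=S(\theta t_k/\pi)x_k$ for $0\le\theta\le\pi$. As long as $|y|_0\ge3b$, we have $\|y\|\ge3m\lambda$, and so

$$y'+Jy+\kappa\Lambda y=0,\qquad\kappa(\theta)=1+3m\lambda/\|y\|\in[1,2].$$

Write $y=\nu\exp(-\int_0^\theta\kappa)\,(\zeta+w)$, where $\zeta=e^{(\pi-\theta)J}g$. Then $w(0)=0$ and

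$$w'+Jw+\frac{\kappa m}{4\pi}(w,g)_0\,g=-\frac{\kappa m}{4\pi}(\zeta,g)_0\,g.$$

Testing with $w$ and using (26) gives $|w|_0\le1/2$. Hence $|y|_0\ge\frac12\nu e^{-2\pi}=\frac72b$, and by continuity these relations hold up to $\theta=\pi$. There $\zeta=g$, so $(y(\pi),g)_0\ge\frac72b$ and

$$\|y(\pi)\|\ge\frac72\Big(\frac m{4\pi}\Big)^{1/2}b\ge\frac7{2\sqrt{8\pi}}\,b^{2\alpha}.$$

This proves (25). The last assertion follows from orthogonality of the blocks. ∎

REMARK 5. For $y(t)=S(t)x_k$ we have $\|y\|^2\le\langle Ay,y\rangle\le R_k|y'|$. So (25) gives

$$|y'(t_k)|\ge c_0^2\,t_k^{-1/2}(R_k^2/t_k)^\gamma.$$

Thus neither $\alpha$ nor $\gamma$ can be lowered in (23), for any $p$. Since (23) was obtained from (17) and (18) by a passage to the limit, they cannot be lowered there either.

As an application, consider a plate over an obstacle in a bounded domain $\Omega\subset\mathbb R^2$. Take $V=H_0^2(\Omega)$, $W=L^2(\Omega)$, and $K_0=\{v\ge\psi\}$, with $K\ne\varnothing$. Let $Av=\Delta^2v-\operatorname{div}\mathbf b(\nabla v)$, where $\mathbf b$ is any continuous monotone field of polynomial growth, not necessarily a gradient. By Theorem 2, from any fixed initial guess, $O(\varepsilon^{-1}\ln\delta^{-1})$ steps of (4) solve (3) with accuracy $\delta\le1/2$ in $H^2$, with a constant independent of $\varepsilon\le1$. We have not treated the second scheme of [1], in which a Lipschitz part of the operator is taken explicitly.

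**References**

1. V. A. Kovtunenko, "An iterative penalty method for variational inequalities with strongly monotone operators," Siberian Math. J., **35**, No. 4, 735–738 (1994).
2. F. E. Browder, "Nonlinear monotone operators and convex sets in Banach spaces," Bull. Amer. Math. Soc., **71**, 780–785 (1965).
3. H. H. Bauschke, P. L. Combettes, and S. Reich, "The asymptotic behavior of the composition of two resolvents," Nonlinear Anal., **60**, 283–301 (2005).
4. T. Kato and K. Masuda, "Trotter's product formula for nonlinear semigroups generated by the subdifferentials of convex functionals," J. Math. Soc. Japan, **30**, 169–178 (1978).
5. A. Zygmund, Trigonometric Series, Vol. 1, Cambridge Univ. Press, Cambridge (1959).
6. R. M. Foster, "A reactance theorem," Bell System Tech. J., **3**, 259–267 (1924).
7. E. Landau, Darstellung und Begründung einiger neuerer Ergebnisse der Funktionentheorie, Springer, Berlin (1916).
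8. G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," Adv. Math. Sci. Appl., **6**, 377–418 (1996).
9. R. T. Rockafellar, "Local boundedness of nonlinear, monotone operators," Michigan Math. J., **16**, 397–407 (1969).
10. H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam (1973).
11. D. Hauer, "Regularizing effect of homogeneous evolution equations with perturbation," arXiv:2004.00483 (2020).
12. J. Frehse and S. Schwarzacher, "On regularity of the time derivative for degenerate parabolic systems," arXiv:1501.04876 (2015).
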